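# The Optimal Last-Iterate Rate in Almost Every Communicating Markov Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study players who learn a discounted Markov game along a single trajectory, and whose actual policies must converge to equilibrium. Without irreducibility, they have to deviate from equilibrium in order to reach the states they need to learn. We determine the best convergence exponent instance by instance, for any number of players who observe all actions and rewards. To each equilibrium we attach an integer $\kappa$, computable in polynomial time from its support and the transition graph. For every communicating kernel and almost every reward function, general-sum or zero-sum, no rule that learns all games approaches this equilibrium polynomially faster than $t^{-1/\kappa}$. A single algorithm, given neither the rewards nor the kernel, converges almost surely to an equilibrium at the rate $(\log\log t/t)^{1/\kappa}$. For pure equilibria, and in particular for MDPs, we obtain a necessary and sufficient condition on the attainable rates.

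## 1 Introduction

A last-iterate guarantee says that the policies used at time $t$ are close to equilibrium. This is the relevant requirement when learning takes place during deployment, and it conflicts with exploration. Players who are within $\varepsilon$ of equilibrium use a strictly inferior action with probability $O(\varepsilon)$, yet some states may be accessible only through a series of such actions.

The usual way around this conflict is to assume that the game is *irreducible*: every policy profile visits every state. Cai, Luo, Wei and Zheng [CLWZ23] prove a last-iterate rate for zero-sum games under this assumption, and obtain a weaker form of convergence without it. They single out convergent learning with exploration as a major open problem.

We settle the statistical side of that problem: *in a given game that is merely communicating, how fast can the policies converge?* We work with observed actions and rewards. Our lower bounds therefore also apply to the uncoupled learners of [CLWZ23], but our algorithm is not uncoupled.

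**Our contributions.** We assign a *rank* to each state-action pair, as the least solution of a system of combinatorial inequalities. The ranks yield an exponent $h$ for checking that no deviation is profitable, and an exponent $f$ for returning to the states where the equilibrium is mixed. Let $\kappa=\max(h,f+2)$.

- We prove that the convergence exponent is at most $1/\kappa$ in almost every game, even if the kernel is known (Theorem 5).
- We give one algorithm that attains $(\log\log t/t)^{1/\kappa}$ in almost every game (Theorem 7). When $\kappa=f+2$, this order is optimal, including the iterated logarithm.
- When the equilibrium is unique and pure, a nonincreasing rate $\eta_t$ is attainable if and only if $\sum_t\eta_t^h=\infty$ (Theorem 8). This covers every communicating MDP with a unique optimal policy.
- We show that the number of deviations needed to reach a state does not determine the rate. There are games with $S$ states and $\kappa=2$ in which undirected exploration has exponent at most $1/S$ (Section 6).

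### 1.1 Related work

**Last-iterate convergence.** For irreducible zero-sum Markov games, rates were obtained in [WLZL21] and [CLWZ23], the latter being $t^{-1/(9+\nu)}$ for every $\nu>0$; see also [Zha26b]. Chen et al. [CZMOW24] reach accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-8})$ samples, using parameters tuned to $\varepsilon$. For matrix games, Fiegel et al. [FMKVP25] study how convergence itself slows learning when actions are hidden. With observed actions, the rate is $\tilde O(t^{-1/2})$ [HLLZ26, Zha26a]. These are worst-case guarantees. We know of no earlier instance-specific characterization for communicating games, even with one player.

**Vanishing exploration in MDPs.** Singh et al. [SJLS00] give sufficient conditions for a policy to be greedy in the limit while exploring forever. Al Marjani, Garivier and Proutiere [AGP21] show that uniform exploration at rate $t^{-1/(m+1)}$ suffices, where $m$ bounds the lengths of shortest paths. They also give a chain on which exponents above $1/(S-1)$ fail. Theorem 8 gives the exact threshold for each MDP, over all ways of exploring. We use their flow-conservation constraint on visit counts, and our first example is a two-player version of their chain.

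**Rare transitions.** Orders of magnitude in perturbed Markov chains are classical in evolutionary game theory [You93] and in simulated annealing. Our series criterion has the form of Hajek's [Haj88]. Condition (R2) below and its use in Lemma 4 are close to the order-balance equations of Connors and Kumar [CK89]. In those works the orders of the transition probabilities are prescribed. Here the players choose them, on an unknown graph.

**Other tools.** The distinction between known and unknown pairs comes from [KS02, BT02]. Genericity of regular equilibria is due to Harsanyi [Har73] and, for Markov games, to Doraszelski and Escobar [DE10]; we include a proof of the version we need. Lemma 13 follows Le Cam's principle that superefficiency is confined to null sets.

**Outline.** Section 2 describes the model. Section 3 defines the ranks and states the lower bound. Section 4 presents the algorithm and Section 5 its guarantees. Section 6 compares it with undirected exploration. Proofs are in the appendices.

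## 2 Setting and notation

**Discounted Markov games.** There are $I\ge1$ players, a set $\mathcal S$ of $S$ states, finite action sets $A_i(s)$, and a discount factor $\gamma\in[0,1)$. Put $A(s)=\prod_iA_i(s)$. The set of *pairs* is $\mathcal Z=\{(s,a):a\in A(s)\}$.

A game $G=(P,r)$ consists of a kernel $P(\cdot|z)$ and mean reward vectors $r(z)\in\mathcal L$. We treat two classes together:

- general-sum games, where $\mathcal L=\mathbb R^I$ (MDPs when $I=1$);
- zero-sum games, where $I=2$ and $\mathcal L=\{(x,-x):x\in\mathbb R\}$.

Playing $z$ yields $r(z)$ plus independent standard Gaussian noise on $\mathcal L$. The upper bounds only need i.i.d. centered noise of finite variance. "Almost every $r$" refers to Lebesgue measure on $\mathcal L^{\mathcal Z}$.

**Assumption 1.** The game is *communicating*: the graph with an edge $s\to s'$ whenever $P(s'|s,a)>0$ for some $a$ is strongly connected. Moreover $|A(s)|\ge2$ for every $s$.

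The first condition is needed for one trajectory to keep visiting all states. The second says that some player has a choice at each state.

**Equilibria.** A *profile* $\pi$ consists of one stationary policy per player. Let $V_i^\pi(s)$ be the discounted value of player $i$. Let $Q_i^\pi(s,a_i)$ be her value when she first plays $a_i$ and $\pi$ is followed otherwise. Her *advantages* are $Q_i^\pi(s,a_i)-V_i^\pi(s)$. Define

$$\operatorname{Gap}(\pi)=\max_{i,s,\pi_i'}\big[V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s)\big].$$

If $\alpha(\pi)$ is the largest advantage, the Bellman equations give

$$\alpha(\pi)\le\operatorname{Gap}(\pi)\le\alpha(\pi)/(1-\gamma).\tag{1}$$

Advantages are smooth in $(\pi,P,r)$, and the gap is Lipschitz on bounded sets. An *equilibrium* is a profile with zero gap. Equilibria exist [Fin64] and form a compact set.

The *support* of a profile is $T=(T_i(s))$, where $T_i(s)=\{a_i:\pi_i(a_i|s)>0\}$. A state is *mixed* if some $T_i(s)$ has at least two elements. A profile is *pure* if no state is mixed. The number of deviating players at a pair is

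$$c(s,a)=|\{i:a_i\notin T_i(s)\}|.$$

The advantages of a profile depend only on the parameters of the pairs with $c\le1$.

**Regularity.** Fix reference actions $a_i^0(s)\in T_i(s)$. On the profiles with support $T$, let $\Psi(\pi)$ be the vector of differences $Q_i^\pi(s,a_i)-Q_i^\pi(s,a_i^0(s))$, over all $i$, $s$ and $a_i\in T_i(s)\setminus\{a_i^0(s)\}$. Its domain and codomain have the same dimension.

An equilibrium is *regular* if all actions outside its support have negative advantage and $D\Psi$ is invertible there. The second condition is empty for pure profiles. A game is regular if all its equilibria are.

**Lemma 1.** *Fix $P$.*

1. *For almost every $r$ the game is regular.*
2. *Near a regular equilibrium $\pi^\star$, $\operatorname{Gap}(\pi)\asymp\|\pi-\pi^\star\|$. For each $\delta>0$, every sufficiently close game has an equilibrium with the same support within $\delta$ of $\pi^\star$.*
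3. *A regular game has finitely many equilibria. If it is zero-sum or an MDP, it has exactly one.*

**Learning from one trajectory.** At step $t$, a *rule* chooses a profile $\pi_t$. It may use all past states, joint actions and reward vectors, and fresh public randomness. The players then independently draw $a_{t,i}\sim\pi_{t,i}(\cdot|s_t)$. There are no resets. A rule is *sound* if $\operatorname{Gap}(\pi_t)\to0$ almost surely in every game of the class that satisfies Assumption 1.

**Notation.** $\|\cdot\|$ is the maximum norm, and $N_t(z)$ is the number of plays of $z$ up to step $t$. We write $x\asymp y$ when $x=O(y)$ and $y=O(x)$. In almost-sure statements, implied constants may depend on the game and on the sample path. We set $\mathbb N=\{0,1,\dots\}$, $0^0=1$ and $\min\emptyset=\infty$.

## 3 Convergence rate lower bound

Fix an equilibrium $\pi^\star$ with support $T$. Soundness forces certain pairs to be sampled, and convergence limits how often they can be.

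**Information constraints.**

**Lemma 2.** *Under a sound rule, almost surely on $\{\pi_t\to\pi^\star\}$, the following pairs are played infinitely often: all pairs with $c=1$, and all pairs with $c=0$ at mixed states. In particular, every state is visited infinitely often.*

**Navigation constraints.** A *cut* is a nonempty proper subset $U\subset\mathcal S$. Define

$$\operatorname{In}(U)=\{(s,a):s\notin U,\ P(U|s,a)>0\},\qquad \operatorname{Out}(U)=\operatorname{In}(\mathcal S\setminus U).$$

A *ranking* is a map $\rho:\mathcal Z\to\mathbb N\cup\{\infty\}$ that satisfies

$$\rho(s,a)\ge\rho(s,b_i,a_{-i})+\mathbf 1\{a_i\notin T_i(s)\}\quad\text{for all }(s,a),\ i,\ b_i\in T_i(s),\tag{R1}$$

$$\rho(z)\ge\min_{z'\in\operatorname{Out}(U)}\rho(z')\quad\text{for all cuts }U\text{ and }z\in\operatorname{In}(U).\tag{R2}$$

Think of $\varepsilon^{\rho(z)}$ as the frequency of $z$ when play stays within $\varepsilon$ of $\pi^\star$. Then (R1) charges a factor $\varepsilon$ for each deviation, and (R2) says that a set cannot be entered more often than it is left.

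By (R1), all pairs at $s$ with $c=0$ have the same rank, denoted by $\rho(s)$, and $\rho(s,a)\ge\rho(s)+c(s,a)$.

**Lemma 3.** *There is a pointwise least ranking $\rho^\star$. It is bounded by $IS$, and can be computed from $T$ and the support of $P$ in time polynomial in $I$ and $|\mathcal Z|$.*

**Lemma 4.** *Let $\bar e_t=\sup_{u\ge t}\|\pi_u-\pi^\star\|$. Under any rule, almost surely on $\{\pi_t\to\pi^\star\}$, every pair satisfies*

$$N_t(z)=O\Big(1+\sum_{u\le t}\bar e_u^{\,\rho^\star(z)}\Big).$$

The exponents of $\pi^\star$ are

$$h=\max\Big\{\max_{c(z)\le1}\rho^\star(z),\ \max_U\min_{z\in\operatorname{Out}(U)}\rho^\star(z)\Big\},\qquad f=\max_{s\text{ mixed}}\rho^\star(s),\qquad\kappa=\max(h,f+2).\tag{2}$$

A maximum over the empty set is $-\infty$. The term involving cuts is the least $\ell$ for which the pairs of rank at most $\ell$ strongly connect $\mathcal S$, so $\kappa$ is also computable in polynomial time. Assumption 1 gives $\kappa\ge1$.

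**Theorem 5.** *Fix $P$ and a sound rule.*

*(i) In every regular game, for every equilibrium $\pi^\star$, almost surely on $\{\pi_t\to\pi^\star\}$,*

$$\sum_t\Big(\sup_{u\ge t}\operatorname{Gap}(\pi_u)\Big)^h=\infty.$$

*(ii) For almost every $r$, for every equilibrium $\pi^\star$ that is not pure, almost surely on $\{\pi_t\to\pi^\star\}$,*

$$\limsup_{t\to\infty}\ \operatorname{Gap}(\pi_t)\Big(\frac t{\log\log t}\Big)^{1/(f+2)}>0.$$

**Remark 1.** The proof only uses soundness on games with kernel $P$, so the rule may know $P$. If the equilibrium is unique, the event $\{\pi_t\to\pi^\star\}$ has probability one. The null set in (ii) may depend on the rule, which could have a particular mixed equilibrium built in.

**Remark 2.** If the chain induced by $\pi^\star$ is irreducible, then $\rho^\star=c$. In that case $\kappa=1$ if $\pi^\star$ is pure, and $\kappa=2$ otherwise.

## 4 Algorithm

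Our algorithm, Rank-and-Nudge, runs in phases. In each phase it perturbs an equilibrium of the empirical game until certain sampling quotas are met. The empirical game uses average rewards and transition frequencies. A pair that has never been played gets reward zero and a self-loop. Below, $N(z)$ is the current total count of $z$.

> **Algorithm 1: Rank-and-Nudge**
>
> Let $\pi^0$ be uniform. For $k=1,2,\dots$:
>
> 1. Set $\varepsilon=2^{-k}$ and $L_k=\lceil\log_2(k+1)\rceil$.
> 2. Form the empirical game $\widehat G_k$. Let $\pi^k$ be an equilibrium of $\widehat G_k$ nearest to $\pi^{k-1}$, with lexicographic tie-breaking. Define $T$ and $c$ from $\pi^k$.
> 3. Set the quotas $q$ by (4).
> 4. While $N(z)<q(z)$ for some $z$: compute $\hat\rho$, play one step of the profile (3), and update the counts.

### 4.1 Sampling rule

Let $K=\{z:N(z)\ge L_k\}$ be the set of *known* pairs. For a cut $U$, define two sets:

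- $\widehat{\operatorname{In}}(U)$ consists of the known pairs at states outside $U$ that have been seen to enter $U$.
- $\widehat{\operatorname{Out}}(U)$ consists of the pairs at states in $U$ that are unknown or have been seen to leave $U$.

Let $\hat\rho$ be the least solution of (R1) and (R2) with these sets in place of $\operatorname{In}$ and $\operatorname{Out}$. If $\max\hat\rho\le IS$, put

$$g(s,a)=\hat\rho(s,a)-\hat\rho(s)-c(s,a)\ge0.$$

Otherwise put $g\equiv0$. For each state, publicly draw a *nudge* $b(s)\in A(s)$ with probability proportional to $\varepsilon^{g(s,b(s))}$, and play

$$\pi_{t,i}(\cdot|s)=(1-\varepsilon)\,\pi_i^k(\cdot|s)+\varepsilon\,\delta_{b_i(s)}.\tag{3}$$

Thus $\|\pi_t-\pi^k\|\le\varepsilon$ for every outcome of the public draw. Let $\lambda(a|s)$ be the probability of the joint action $a$ at $s$, averaged over the nudge.

**Lemma 6.** *Suppose that $\varepsilon\le1/2$, that $\max\hat\rho\le IS$, and that the positive entries of $\pi^k$ are at least $p$. Then*

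$$\frac{(p/2)^I}{|A(s)|}\le\frac{\lambda(a|s)}{\varepsilon^{\hat\rho(s,a)-\hat\rho(s)}}\le|A(s)|.$$

### 4.2 Stopping rule for a phase

At the start of a phase, call a state *sensitive* if it can be reached from a mixed state by a possibly empty sequence of observed transitions of pairs with $c=0$. The quotas are

$$q(s,a)=\begin{cases}4^kL_k&\text{if }c(s,a)=0\text{ and }s\text{ is sensitive},\\ L_k&\text{for all other pairs with }c(s,a)\le1,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Pairs with two or more deviating players have no quota. They serve only for travel.

## 5 Main results and convergence analysis

**Theorem 7.** *Rank-and-Nudge is sound. In every regular game, almost surely, $\pi_t$ converges to an equilibrium $\pi^\infty$ and*

$$\operatorname{Gap}(\pi_t)=O\Big(\Big(\frac{\log\log t}{t}\Big)^{1/\kappa}\Big),$$

*where $\kappa$ is the exponent (2) of $\pi^\infty$.*

Lemma 1 and Theorems 5 and 7 together give the characterization.

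**Corollary 1.** *For every communicating $P$ and almost every $r$, Rank-and-Nudge almost surely satisfies*

$$\limsup_{t\to\infty}\frac{\log\operatorname{Gap}(\pi_t)}{\log t}=-\frac1{\kappa(\pi^\infty)}.$$

*For any other sound rule and almost every $r$, this limit superior is almost surely at least $-1/\kappa(\pi^\star)$ on $\{\pi_t\to\pi^\star\}$. In zero-sum games and MDPs, $1/\kappa$ is therefore the optimal exponent of the game itself.*

For pure equilibria, the series condition of Theorem 5 is exact.

**Theorem 8.** *Let $\eta_t\in(0,1/2]$ be nonincreasing with limit zero. There is a sound rule that, in every regular game, converges almost surely to an equilibrium $\pi^\infty$, and satisfies $\operatorname{Gap}(\pi_t)=O(\eta_t)$ whenever $\pi^\infty$ is pure and $\sum_t\eta_t^{h(\pi^\infty)}=\infty$.*

*Consequently, in a regular game whose only equilibrium is pure, some sound rule achieves $\operatorname{Gap}(\pi_t)=O(\eta_t)$ almost surely if and only if $\sum_t\eta_t^h=\infty$.*

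### 5.1 Proof sketch

**Identification.** The quotas make the empirical game consistent on all pairs that determine the gap of $\pi^k$. This gives soundness. Regularity then makes $\pi^k$ converge, with a fixed support and with gap $O(2^{-k})$.

**Travel time.** Eventually $\hat\rho\le\rho^\star$. Multiply the expected number of visits to each state $s$ by $\varepsilon^{-\hat\rho(s)}$. Flow conservation and (R2) show that these rescaled counts are comparable, up to an additive $O(\varepsilon^{-h})$. Hence phase $k$ lasts $O(2^{\kappa k}\log k)$ steps.

## 6 Comparison with undirected exploration

Consider two zero-sum games on the states $0,\dots,m$. In both, going from $0$ to $m$ takes $m$ simultaneous deviations by the two players. Unless stated otherwise, the reward of player 1 is

$$\mathbf 1\{a_2\ne\textsf{stay}\}-\mathbf 1\{a_1\ne\textsf{stay}\},$$

and both players choose $\textsf{stay}$ in equilibrium. By Lemma 1, the exponents below persist under small changes of the rewards.

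**The lock.** Each player has actions $\textsf{stay}$ and $\textsf{up}$. At $j<m$, the joint action $(\textsf{up},\textsf{up})$ leads to $j+1$. Every other pair leads to $0$. The rewards at $m$ are those of matching pennies.

Applying (R2) to $\{0,\dots,j\}$ gives $\rho^\star(j+1)\ge\rho^\star(j)+2$. The map $2j+c(j,a)$ is a ranking, so it equals $\rho^\star$. Hence $\kappa=2m+2$.

**The ladder.** Player 1 has a third action, $\textsf{down}$, which leads from $j$ to $\max(j-1,0)$. The joint action $(\textsf{up},\textsf{up})$ leads to $\min(j+1,m)$. All other pairs are self-loops.

Here $\rho^\star=c+1$ on the pairs that use $\textsf{down}$ at $j\ge1$, and $\rho^\star=c$ elsewhere. Hence $\kappa=2$ for every $m$.

The optimal rule on the ladder plays $\textsf{down}$ much less often than $\textsf{up}$. Mixing the equilibrium with the uniform policy does not do this, and the loss can be arbitrarily large.

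**Proposition 9.** *Consider a sound rule on the ladder. Suppose that, at every state, each action other than $\textsf{stay}$ has probability $\asymp\eta_t$ under $\pi_t$, for a nonincreasing sequence $\eta_t\in(0,1]$. Then $\operatorname{Gap}(\pi_t)\asymp\eta_t$ and $\sum_t\eta_t^{m+1}=\infty$.*

Such a rule has exponent at most $1/S$, whereas Rank-and-Nudge has exponent $1/2$.

## 7 Conclusion

In almost every communicating Markov game, the best exponent of convergence to an equilibrium is determined by its support and the transition graph. One algorithm attains it without knowing either.

The guarantees are asymptotic, and their constants may be exponential in $S$. The algorithm uses observed actions and rewards, public randomness, and an exact equilibrium of each empirical game. In general-sum games it is optimal for the equilibrium it reaches, and need not reach the one with the smallest $\kappa$. Finally, when the equilibrium is not pure and $h>f+2$, our bounds match only up to a logarithmic factor.

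## Appendix A. Regular equilibria: proof of Lemma 1

**Part 1, general-sum games.** We use the parametric transversality theorem [GP74]: if $F(x,r)$ is smooth and $0$ is a regular value of $F$, then $0$ is a regular value of $F(\cdot,r)$ for almost every $r$.

Fix $T$ and a profile $\pi$ with support $T$. Add $d_i(s,a_i)$ to $r_i(s,a)$, where $\sum_{a_i}\pi_i(a_i|s)d_i(s,a_i)=0$. This leaves $V_i^\pi$ unchanged and adds $d_i(s,a_i)$ to $Q_i^\pi(s,a_i)$. The differences $d_i(s,a_i)-d_i(s,a_i^0(s))$ can be chosen freely. So the derivative of $\Psi$ in $r$ is onto, and for almost every $r$, $D\Psi$ is invertible at all zeros of $\Psi$.

Now append to $\Psi$ the corresponding difference for one action outside the support. The derivative in $r$ is still onto. The codomain has larger dimension than the set of profiles, so for almost every $r$ the enlarged map has no zero. Thus no action outside the support of an equilibrium has zero advantage. There are finitely many supports and actions, which proves the claim.

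**Part 1, zero-sum games.** By [Sha53], the equilibria are the profiles that solve each matrix game $Q(s)$, where $Q=r_1+\gamma PV_1^\star$ and $V_1^\star(s)=\operatorname{val}Q(s)$. The map $Q\mapsto r_1=Q-\gamma P\operatorname{val}(Q)$ is Lipschitz, so it sends null sets to null sets. We may therefore assume that the following matrices are nonsingular:

- every square submatrix of $Q(s)$;
- every $(j+1)\times j$ submatrix of $Q(s)$ or $Q(s)^\top$, with a column of ones appended.

By the second condition, a strategy with $j$ support actions has at most $j$ pure best responses. A solution $(x,y)$ of $Q(s)$ therefore satisfies

$$|\operatorname{supp}x|\le|\operatorname{BR}(y)|\le|\operatorname{supp}y|\le|\operatorname{BR}(x)|\le|\operatorname{supp}x|.$$

So the supports have equal size, and all other actions have negative advantage.

Let $(\dot x_s,\dot y_s)_s$ be a tangent direction within the support. Indifference gives $\dot x_s^\top Q(s)y_s=x_s^\top Q(s)\dot y_s=0$, so the derivative of $V_1^\pi$ in this direction vanishes. If the direction lies in the kernel of $D\Psi$, then $Q(s)\dot y_s$ is constant on $\operatorname{supp}x_s$. Averaging against $x_s$ shows that the constant is zero. Nonsingularity gives $\dot y_s=0$, and likewise $\dot x_s=0$.

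**Part 2.** The upper bound on the gap follows from Lipschitz continuity. For the lower bound, let $\pi$ be near $\pi^\star$ and put $\alpha=\alpha(\pi)$. The advantages of a player at a state average to zero under her policy. Hence the probability of an action times the absolute value of its advantage is at most $\alpha$.

It follows that actions outside $T$ have probability $O(\alpha)$, and actions in $T$ have advantage $O(\alpha)$ in absolute value. Let $\pi'$ be $\pi$ conditioned on $T$. Then $\|\pi-\pi'\|=O(\alpha)$ and $\|\Psi(\pi')\|=O(\alpha)$. Invertibility of $D\Psi$ gives $\|\pi'-\pi^\star\|=O(\alpha)$, and (1) concludes.

In a nearby game, the implicit function theorem gives a zero of $\Psi$ near $\pi^\star$. Its advantages outside $T$ remain negative, so it is an equilibrium.

**Part 3.** By part 2 the equilibria are isolated, and they form a compact set. For zero-sum games and MDPs this set is also convex. ∎

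## Appendix B. Convergence rate lower bound

### B.1 Information constraints: proof of Lemma 2

Fix a pair $z=(s,a)$, a player $i$, and a unit vector $v\in\mathcal L$ with $v_i>0$. Write $r=r^0+\theta v\mathbf 1_z$ with $r^0(z)\perp v$, and call this game $G_\theta$.

Construct the process from two independent inputs. The first is an i.i.d. sequence $\xi_j\sim\mathcal N(\theta,1)$, where $\xi_j$ is the $v$-component of the reward at the $j$-th play of $z$. The second, $\zeta$, contains all other randomness, and its law does not depend on $\theta$.

In each case of the lemma, we show that $\pi^\star$ fails to be an equilibrium of some $G_{\theta'}$.

*Case $c(z)=1$.* Let $i$ be the deviating player. Increasing $\theta$ leaves the values of $\pi^\star$ unchanged and eventually makes the advantage of $a_i$ positive.

*Case $c(z)=0$ with $s$ mixed.* Choose $i$ with $|T_i(s)|\ge2$. Let $\sigma$ be a pure policy of player $i$ that uses only actions in $T_i$ and has $\sigma(s)\ne a_i$. The function $\bar V^\pi=V_i^{\sigma,\pi_{-i}}$ does not depend on $\theta$. Define

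$$\Theta(\pi)=\frac{\bar V^\pi(s)-\sum_{b_{-i}}\pi_{-i}(b_{-i}|s)\big[r_i^0+\gamma P\bar V^\pi\big](s,a_i,b_{-i})}{v_i\,\pi_{-i}(a_{-i}|s)},\tag{5}$$

with $\Theta=0$ when the denominator vanishes. This function does not depend on $\theta$, and is Lipschitz near each profile with support $T$.

If such a profile $\pi$ is an equilibrium of $G_\theta$, all its support actions have zero advantage. Then $\bar V^\pi=V_i^\pi$, and the zero advantage of $a_i$ reads $\Theta(\pi)=\theta$. So $\pi^\star$ is an equilibrium for only one value of $\theta$.

In both cases, soundness makes $\{\pi_t\to\pi^\star\}$ a null event under $G_{\theta'}$. The event $\{\pi_t\to\pi^\star,\ N_\infty(z)\le n\}$ is determined by $(\zeta,\xi_1,\dots,\xi_n)$, whose laws under $\theta$ and $\theta'$ are equivalent. It is therefore null under $G_\theta$ for every $n$.

Since $|A(s)|\ge2$, each state has a pair of one of the two kinds. ∎

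### B.2 The least ranking: proof of Lemma 3

The constant map $\infty$ is a ranking. The right-hand sides of (R1) and (R2) are nondecreasing in $\rho$, so the pointwise infimum of all rankings is a ranking.

To bound it, mix each policy of a profile with support $T$ with the uniform policy, using weight $\varepsilon$. Let $\mu_\varepsilon$ be the resulting stationary distribution on $\mathcal Z$. Each $\mu_\varepsilon(z)$ is a positive, bounded, rational function of $\varepsilon$. Hence $\mu_\varepsilon(z)\asymp\varepsilon^{\rho(z)}$ as $\varepsilon\to0$, for some $\rho(z)\in\mathbb N$.

The product form of the profile gives (R1). Equality of the flows into and out of a cut gives (R2). Some state has mass of order one, and each joint action has probability of order at least $\varepsilon^I$. Following a path of at most $S-1$ edges and then one more action gives $\rho\le IS$.

To compute $\rho^\star$, use the standard least-fixed-point iteration. Start from $\rho\equiv0$. While some inequality is violated, add one to its left-hand side. By monotonicity this preserves $\rho\le\rho^\star$, so it stops at $\rho^\star$ within $IS|\mathcal Z|$ increments.

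A pair $z=(s,a)$ violates (R2) exactly when one of its successors cannot reach $s$ through pairs of rank at most $\rho(z)$. This is checked by graph search. ∎

The same procedure computes $\hat\rho$, or detects that it exceeds $IS$. Only known pairs are tested for (R2), and an unknown pair counts as an edge to every state.

### B.3 Navigation constraints: proof of Lemma 4

Let $M_t(s,a)=\sum_{u\le t}\mathbf 1\{s_u=s\}\pi_u(a|s)$. Lemma 11 gives $1+N_t(z)\asymp1+M_t(z)$.

The number of entries into a cut $U$ has compensator $\sum_{z\in\operatorname{In}(U)}P(U|z)M_t(z)$, and the number of exits has the analogous one. These two numbers differ by at most one. By Lemma 11, under any rule, almost surely,

$$1+\sum_{z\in\operatorname{In}(U)}N_t(z)\ \asymp\ 1+\sum_{z\in\operatorname{Out}(U)}N_t(z).\tag{6}$$

Fix a sample path on which these relations hold and $\pi_t\to\pi^\star$. Define

$$\tilde\rho(z)=\sup\Big\{\ell\in\mathbb N:\ M_t(z)=O\Big(1+\sum_{u\le t}\bar e_u^{\,\ell}\Big)\Big\}.$$

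The set in braces contains $0$. It is closed downwards because $\bar e_u\le1$. By (6), $\tilde\rho$ satisfies (R2).

For (R1), let $z=(s,a)$ and $z'=(s,b_i,a_{-i})$ with $b_i\in T_i(s)$. Put $d=\mathbf 1\{a_i\notin T_i(s)\}$. We have $\pi_{u,i}(a_i|s)\le\bar e_u^{\,d}$, and $\pi_{u,i}(b_i|s)$ is bounded below for large $u$. So for large $u$, the increment of $M_u(z)$ is at most a constant times $\bar e_u^{\,d}$ times the increment of $M_u(z')$. Lemma 12, with weights $\bar e_u^{\,d}$, gives $\tilde\rho(z)\ge\tilde\rho(z')+d$.

Thus $\tilde\rho$ is a ranking, and $\tilde\rho\ge\rho^\star$. ∎

### B.4 Lower bound: proof of Theorem 5

**(i)** By Lemma 2, every pair with $c=1$ is played infinitely often, and every state is visited infinitely often. Hence every cut is left infinitely often. Recall that $\rho^\star(s,a)\ge\rho^\star(s)$ for all $a$. Whichever term attains $h$ in (2), some pair of rank at least $h$ is therefore played infinitely often.

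Lemma 4 gives $\sum_t\bar e_t^{\,h}=\infty$. Lemma 1 converts distances into gaps.

**(ii)** Fix a support $T$ that is not pure. Choose a pair $z$ with $c(z)=0$ at a mixed state of rank $f$, and use the notation of Appendix B.1.

Let $t_n$ be the time of the $(n+1)$-th play of $z$. Put $\hat\theta_n=\Theta(\pi_{t_n})$, or $0$ if $t_n=\infty$. This is a function of $(\zeta,\xi_1,\dots,\xi_n)$. By Lemma 13, for every $r^0$ and almost every $\theta$, almost surely,

$$\limsup_n\sqrt{n/\log\log n}\ |\hat\theta_n-\theta|>0.\tag{7}$$

By Fubini's theorem and Lemma 1, for almost every $r$ the game is regular and (7) holds for each of the finitely many $T$. Fix such an $r$ and an equilibrium $\pi^\star$ with support $T$.

Let $\varphi_t=(\log\log t/t)^{1/(f+2)}$. Suppose that $\pi_t\to\pi^\star$ and $\operatorname{Gap}(\pi_t)=o(\varphi_t)$. Since $\varphi_t$ is eventually decreasing, $\bar e_t=o(\varphi_t)$. Lemma 4 gives, for large $t$,

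$$N_t(z)\le x_t:=Ct\varphi_t^f=C\varphi_t^{-2}\log\log t.$$

All $t_n$ are finite by Lemma 2, and $n\le x_{t_n}$. The function $x/\log\log x$ is eventually increasing, and $\log\log x_t\sim\log\log t$. Hence $\sqrt{n/\log\log n}=O(1/\varphi_{t_n})$.

On the other hand, $\Theta(\pi^\star)=\theta$, so $|\hat\theta_n-\theta|=O(\bar e_{t_n})=o(\varphi_{t_n})$. This contradicts (7). ∎

### B.5 Undirected exploration: proof of Proposition 9

The equilibrium is unique and regular, so $\pi_t$ converges to it and $\operatorname{Gap}(\pi_t)\asymp\eta_t$.

Put $D_t(j)=\sum_{u\le t}\eta_u\mathbf 1\{s_u=j\}$. Apply Lemma 11 and (6) to the cut $\{0,\dots,j\}$, for $j<m$. This gives

$$D_t(j+1)=O\Big(1+\sum_{u\le t}\eta_u^2\,\mathbf 1\{s_u=j\}\Big).$$

Since $D_t(0)\le\sum_{u\le t}\eta_u$, induction with Lemma 12 yields $D_t(j)=O(1+\sum_{u\le t}\eta_u^{j+1})$. By Lemma 2, the pair $(m,\textsf{down},\textsf{stay})$ is played infinitely often. So $D_\infty(m)=\infty$. ∎

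## Appendix C. Sampling rule

### C.1 Action probabilities: proof of Lemma 6

We have $g\ge0$, with equality when $c=0$. So the normalizing constant of the nudge distribution lies in $[1,|A(s)|]$. Note that $g(s,a)+c(s,a)=\hat\rho(s,a)-\hat\rho(s)$.

The nudge $b=a$ produces $a$ with probability at least $\varepsilon^{c(s,a)}(p/2)^I$. This gives the lower bound.

A nudge $b$ can produce $a$ only if $b_i=a_i$ for every player who deviates in $a$. It then does so with probability at most $\varepsilon^{c(s,a)}$. Replace the other coordinates of $b$ by those of $a$, one at a time. By (R1),

$$\hat\rho(s,b)\ge\hat\rho(s,a)+c(s,b)-c(s,a).$$

That is, $g(s,b)\ge g(s,a)$. Summing over $b$ gives the upper bound. ∎

### C.2 Every phase ends

Within a phase, every joint action has probability bounded below, because $g\le IS$. Suppose the phase never ends. By Lemma 11, every pair at a state that is visited infinitely often is then played infinitely often.

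If the set $U$ of these states were a cut, some pair in $\operatorname{Out}(U)$ would be played infinitely often, and no pair in $\operatorname{In}(U)$ would. This contradicts (6). So all pairs are played infinitely often and all quotas are met, a contradiction.

### C.3 Length of a phase

Split phase $k$ into *legs*. At the start of a leg, let $z^\circ=(s^\circ,a^\circ)$ be the first pair, in a fixed order, whose quota is unmet. Put $m=q(z^\circ)/L_k\in\{1,\varepsilon^{-2}\}$. The leg ends as soon as one of the following happens:

- an unknown pair is played;
- $z^\circ$ has been played $m$ more times;
- the phase ends.

Unknown pairs are played at most $|\mathcal Z|L_k$ times in the phase. Each pair accounts for at most $L_k$ legs of the second kind. So the number of legs is at most $J_k=3|\mathcal Z|L_k$.

Call a leg *$p$-good* if the positive entries of $\pi^k$ are at least $p$ and, at the start of the leg, every known pair has displayed all its successors. Let $\rho^\star,h,f,\kappa_k$ be defined from the true kernel and the support of $\pi^k$.

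**Lemma 10.** *For each $p>0$ there is a constant $C_p$ such that, almost surely for all large $k$, the $p$-good legs of phase $k$ have total length at most $C_pL_k2^{k\kappa_k}$.*

*Proof.* Constants below depend only on $P$ and $p$.

*Comparison of ranks.* During a good leg, $K$, $\hat\rho$ and $\lambda$ are constant. Moreover

$$\widehat{\operatorname{In}}(U)=\operatorname{In}(U)\cap K,\qquad\widehat{\operatorname{Out}}(U)\supseteq\operatorname{Out}(U).$$

So $\rho^\star$ satisfies the inequalities that define $\hat\rho$, and $\hat\rho\le\rho^\star\le IS$. In particular, each set $\widehat{\operatorname{Out}}(U)$ contains a pair with $\hat\rho\le h$.

Suppose a pair with $c=0$ can move from $s$ to $s'\ne s$. Then (R2) for the cut $\{s'\}$ gives $\rho^\star(s')\le\rho^\star(s)$. Hence sensitive states have rank at most $f$. For both possible values of $m$,

$$m\,\varepsilon^{-\hat\rho(z^\circ)}\le\varepsilon^{-\kappa_k}.\tag{8}$$

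*Expected length.* Run the chain with action distribution $\lambda$ from any state. Let $\tau$ be the first step at which an unknown pair is played or $z^\circ$ is played for the $m$-th time. All actions have positive probability, so $\mathbb E\tau<\infty$.

Let $n(z)$ be the expected number of plays of $z$ up to and including $\tau$, and put $n(s)=\sum_an(s,a)$. The event $\{t\le\tau\}$ is determined before step $t$, so $n(s,a)=n(s)\lambda(a|s)$. With $w(s)=n(s)\varepsilon^{-\hat\rho(s)}$, Lemma 6 gives

$$n(s,a)\asymp w(s)\,\varepsilon^{\hat\rho(s,a)}.\tag{9}$$

Exits from a cut exceed entries by at most one. Taking expectations, as in [AGP21, Lemma 1],

$$\sum_{z\in\operatorname{Out}(U)}n(z)P(\mathcal S\setminus U|z)\le1+\sum_{z\in\operatorname{In}(U)}n(z).\tag{10}$$

Let $z\in\widehat{\operatorname{Out}}(U)$ minimize $\hat\rho$, and put $\ell=\hat\rho(z)\le h$. The unknown pairs have total expected count at most one. The known pairs of $\operatorname{In}(U)$ have $\hat\rho\ge\ell$, by (R2).

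If $z$ is unknown, then $n(z)\le1$. Otherwise $z\in\operatorname{Out}(U)$ and (10) applies. In both cases,

$$n(z)\le C\Big(1+\varepsilon^\ell\max_{s\notin U}w(s)\Big).$$

By (9),

$$\min_{s\in U}w(s)\le C'\Big(\varepsilon^{-h}+\max_{s\notin U}w(s)\Big).\tag{11}$$

Since $n(z^\circ)\le m$, (8) and (9) give $w(s^\circ)=O(\varepsilon^{-\kappa_k})$. Start with $U=\mathcal S\setminus\{s^\circ\}$ and repeatedly remove a state that minimizes $w$. By (11), $w(s)=O(\varepsilon^{-\kappa_k})$ for every $s$. Therefore

$$\mathbb E\tau=\sum_sn(s)\le\sum_sw(s)\le C''\varepsilon^{-\kappa_k}.$$

*Concentration.* Divide the good legs into blocks of $\lceil2C''\varepsilon^{-\kappa_k}\rceil$ steps, the last block of a leg being possibly shorter. The bound on $\mathbb E\tau$ holds from every state, and earlier progress only shortens a leg. By Markov's inequality, each block ends its leg with conditional probability at least $1/2$.

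If there are more than $8J_k$ blocks, at most $J_k$ of the first $8J_k$ end a leg. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2J_k}\le(k+1)^{-2}$. The Borel–Cantelli lemma concludes. ∎

## Appendix D. Convergence rate upper bound

### D.1 Proof of Theorem 7

Generate the outcomes of each pair from its own i.i.d. sequence. We work on the almost-sure event where all phases end, all these sequences obey the law of the iterated logarithm, and Lemma 10 holds for every rational $p>0$.

**Soundness.** Let $\mathcal Z_\infty$ be the set of pairs played infinitely often. For large $k$, $L_k$ exceeds the final count of every other pair. Since phase $k$ ends, all pairs with $c\le1$ relative to $\pi^k$ then lie in $\mathcal Z_\infty$. So do all known pairs, and for large $k$ these have displayed all their successors.

Let $G_k$ agree with $\widehat G_k$ on $\mathcal Z_\infty$ and with $G$ elsewhere. Then $G_k\to G$. For large $k$, the advantages of $\pi^k$ are the same in $G_k$ and $\widehat G_k$, so $\pi^k$ is an equilibrium of $G_k$. Its gap in $G$ therefore tends to zero. Since $\|\pi_t-\pi^k\|\le2^{-k}$ during phase $k$, the rule is sound.

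**Convergence.** Let $G$ be regular. Choose $\delta>0$ smaller than every positive entry of every equilibrium, and such that distinct equilibria are more than $4\delta$ apart.

For large $k$, $\pi^k$ is within $\delta$ of an equilibrium $\pi^\star$, with support $T$. The support of $\pi^k$ contains $T$, so the pairs with $c\le1$ relative to $T$ lie in $\mathcal Z_\infty$.

By Lemma 1, $G_{k+1}$ has an equilibrium with support $T$ within $\delta$ of $\pi^\star$. This is also an equilibrium of $\widehat G_{k+1}$. Since $\pi^{k+1}$ is nearest to $\pi^k$, we get $\|\pi^{k+1}-\pi^\star\|\le3\delta$. But $\pi^{k+1}$ is within $\delta$ of some equilibrium of $G$, which must then be $\pi^\star$.

By induction, and because the gaps tend to zero, $\pi^k\to\pi^\star=:\pi^\infty$. For large $k$, the actions outside $T$ have negative advantage under $\pi^k$, both in $G$ and in $G_k$. So the support of $\pi^k$ is exactly $T$.

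**Accuracy.** For large $k$, the sensitive states form a fixed set $\mathcal S^\dagger$. It contains the mixed states and is closed under the true transitions of pairs with $c=0$.

When phase $k+1$ starts, each pair with $c=0$ in $\mathcal S^\dagger$ has at least $4^kL_k$ samples. By the law of the iterated logarithm, its empirical parameters have error

$$O\Bigg(\sqrt{\frac{\log\log(4^kL_k)}{4^kL_k}}\Bigg)=O(2^{-k}).$$

Consider the advantages of $\pi^{k+1}$ in $G$.

- For support actions at states of $\mathcal S^\dagger$, they depend only on these parameters and vanish in $\widehat G_{k+1}$. So they are $O(2^{-k})$.
- For support actions at other states, they vanish because the profile is pure there.
- For all remaining actions, they are negative.

By (1), $\operatorname{Gap}(\pi^{k+1})=O(2^{-k})$. Thus $\operatorname{Gap}(\pi_t)=O(2^{-k})$ throughout phase $k$.

**Time.** For some rational $p>0$, all legs are eventually $p$-good, and $\kappa_k=\kappa\ge1$. Summing Lemma 10 over phases, every step $t$ of phase $k$ satisfies $t=O(L_k2^{\kappa k})$.

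If $2^k\ge t$, then $2^{-k}\le t^{-1/\kappa}$. Otherwise $L_k=O(\log\log t)$, and $2^{-\kappa k}=O(\log\log t/t)$. In both cases the claimed rate follows. ∎

### D.2 Proof of Theorem 8

Define $\hat h$ by (2), with $\hat\rho$ and $\widehat{\operatorname{Out}}$ in place of $\rho^\star$ and $\operatorname{Out}$. Modify Algorithm 1 by using $\varepsilon=\eta_t$ in the sampling rule at every step where

$$\pi^k\text{ is pure},\qquad\max\hat\rho\le IS,\qquad\hat h<\infty,\qquad\sum_u\eta_u^{\hat h}=\infty.$$

At other steps, keep $\varepsilon=2^{-k}$.

**Every phase ends.** Suppose that phase $k$ does not end. The set $K$ and the set of observed transitions are eventually constant. So are $\hat\rho$, $\hat h$, and the choice between $2^{-k}$ and $\eta_t$. If that choice is $2^{-k}$, Appendix C.2 gives a contradiction. Otherwise, using the final value of $\hat\rho$, define

$$W_t^\ell(s)=\sum_{u\le t}\eta_u^{\ell-\hat\rho(s)}\mathbf 1\{s_u=s\}.$$

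This is nonincreasing in $\ell$. By Lemma 6, and Lemma 11 applied with conditioning before each nudge is drawn,

$$1+N_t(s,a)\asymp1+W_t^{\hat\rho(s,a)}(s).$$

Fix a cut $U$. Let $z=(s,a)\in\widehat{\operatorname{Out}}(U)$ minimize $\hat\rho$, and put $\ell=\hat\rho(z)\le\hat h$. Either $z$ is unknown and has a bounded count, or $z\in\operatorname{Out}(U)$. Any pair of $\operatorname{In}(U)$ that is played infinitely often belongs to $\widehat{\operatorname{In}}(U)$, so it has $\hat\rho\ge\ell$. By (6),

$$W_t^\ell(s)=O\Big(1+\sum_{s'\notin U}W_t^\ell(s')\Big).$$

By Lemma 12 with weights $\eta_u^{\hat h-\ell}$, the same holds with $\hat h$ in place of $\ell$. So if $W_\infty^{\hat h}$ is finite at all states outside $U$, it is finite at some state in $U$.

A pair whose quota is never met has a bounded count and $\hat\rho\le\hat h$. Hence $W_\infty^{\hat h}$ is finite at its state, and therefore at all states. This gives

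$$\sum_u\eta_u^{\hat h}\le\sum_sW_\infty^{\hat h}(s)<\infty,$$

a contradiction.

**Rate.** The proofs of soundness and convergence in Appendix D.1 use only the quotas, the termination of phases, and $\varepsilon\to0$. They apply unchanged.

If $\pi^\infty$ is pure, then $\pi^k=\pi^\infty$ for large $k$. The comparison of ranks in Lemma 10 gives $\max\hat\rho\le IS$ and $\hat h\le h$ at all large times. If $\sum_t\eta_t^h=\infty$, the rule therefore eventually uses $\varepsilon=\eta_t$, and $\operatorname{Gap}(\pi_t)=O(\eta_t)$.

Necessity of the series condition follows from Theorem 5(i), since $\eta_t$ is nonincreasing. ∎

## Appendix E. Technical lemmas

**Lemma 11** (Lévy; [Wil91, Theorem 12.15]). *Let $(\mathcal F_t)$ be a filtration and $B_t\in\mathcal F_{t+1}$. Almost surely, the sums $\sum_{u\le t}\mathbf 1_{B_u}$ and $\sum_{u\le t}\mathbb P(B_u|\mathcal F_u)$ are either both bounded, or both unbounded with ratio tending to one.*

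**Lemma 12.** *Let $x_u,y_u\ge0$ satisfy $\sum_{u\le t}x_u\le C(1+\sum_{u\le t}y_u)$ for all $t$. If $w_u\in[0,1]$ is nonincreasing, then $\sum_{u\le t}w_ux_u\le C(1+\sum_{u\le t}w_uy_u)$ for all $t$.*

*Proof.* For $\beta\in[0,1]$, the set $\{u\le t:w_u>\beta\}$ is an initial segment. Apply the hypothesis to it and integrate over $\beta$. ∎

**Lemma 13.** *Let $\xi_j\sim\mathcal N(\theta,1)$ be i.i.d. Let $\zeta$ be independent of them, with a law that does not depend on $\theta$. For any measurable estimators $\hat\theta_n=\hat\theta_n(\zeta,\xi_1,\dots,\xi_n)$ and almost every $\theta$, almost surely,*

$$\limsup_n\sqrt{n/\log\log n}\ |\hat\theta_n-\theta|\ge1-\sqrt3/2.$$

*Proof.* Give $\theta$ the prior $\mathcal N(0,1)$. Let $n_j=4^j-1$, let $\mathcal G_j=\sigma(\zeta,\xi_1,\dots,\xi_{n_j})$, and put $\mu_j=\mathbb E[\theta|\mathcal G_j]$. Conditionally on $\mathcal G_j$,

$$\theta-\mu_j\sim\mathcal N(0,4^{-j}),\qquad\mu_{j+1}-\mu_j\sim\mathcal N\big(0,\tfrac34\,4^{-j}\big).$$

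Put $x_j=2^{-j}\sqrt{\log j}$. Among intervals of a given length, the centered one has the largest Gaussian mass. Hence

$$\mathbb P\big(|\mu_{j+1}-\hat\theta_{n_j}|\ge x_j\,\big|\,\mathcal G_j\big)\ge\mathbb P\big(|\mathcal N(0,\tfrac34)|\ge\sqrt{\log j}\big)=j^{-2/3+o(1)}.$$

By Lemma 11, these events occur infinitely often.

Also $\mathbb P(|\theta-\mu_{j+1}|>\frac{\sqrt3}2x_j)\le2j^{-3/2}$, which is summable. Therefore $|\hat\theta_{n_j}-\theta|\ge(1-\frac{\sqrt3}2)x_j$ infinitely often, almost surely. Finally, $x_j\sim\sqrt{\log\log n_j/n_j}$, and the prior is equivalent to Lebesgue measure. ∎
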